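# Sample complexity of model-free stabilization under sub-Gaussian multiplicative noise: sequential versus one-batch experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many transitions are needed to learn a mean square stabilizing gain for a linear discrete-time system with $n$ states, $m$ inputs, and unmeasured multiplicative and additive noises. The noises are sub-Gaussian, the number of multiplicative channels is arbitrary, and a known number $\kappa$ bounds the coefficients and the optimal quadratic cost. A learner that can reset the state and design experiments sequentially finds a stabilizing gain, optimal within a factor $1+\varepsilon$, from $m^3\operatorname{poly}(\kappa/\varepsilon,\log 2m)$ transitions. This number does not depend on $n$. Order $m^3$ is necessary when $m<n$ and $\kappa$ exceeds an absolute constant. If initial states and open-loop inputs must be fixed in advance, the complexity for $2\le m\le n$ is instead $mn^2$, up to factors polynomial in $\kappa/\varepsilon$ and $\log n$. This second lower bound needs $\kappa$ at least of order $\log^2 n$, or only a large constant if every experiment lasts one step. Neither algorithm needs an initial stabilizing gain.

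## 1. Introduction

Linear quadratic regulation (LQR) with multiplicative noise is a standard model for control under random parameter fluctuations. With known second moments, it is solved by a generalized Riccati equation (De Koning, 1982). For unknown systems, Gravell et al. (2021) analyzed policy gradient from a stabilizing gain, while Xing et al. (2022) and Coppens and Patrinos (2022) estimated the second-moment dynamics. These finite-sample bounds grow with the state dimension. Cao et al. (2026) constructed initial stabilizers for policy iteration from data.

Guo, Jiang and Zhang (2025) proposed collecting one batch of short trajectories and solving one semidefinite program, with no stabilizer and no noise measurements. They state a sample complexity of $\tilde O((n+m)^2/\varepsilon^2)$ for gain error $\varepsilon$, and indicate that their design extends to several noise channels. Their proposal raises two questions. How many transitions does an admissible gain really cost? How much is lost by collecting them all at once?

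Without multiplicative noise, stabilization can be cheaper than identification (Hu et al., 2022; Werner & Peherstorfer, 2022), although it is exponentially hard for badly conditioned systems (Tsiamis et al., 2022). The closest work is Perdomo, Simchowitz, Agarwal and Bartlett (2021). They obtained dimension-free regret for additive noise from a warm start, and a lower bound that grows with the input dimension. They observed that two closed loops differ only through the inputs, and this idea underlies Section 3. With multiplicative noise, however, stronger excitation no longer improves the signal-to-noise ratio, and a single input can scatter the state over arbitrarily many directions.

Under Assumption 1 below, and at a fixed confidence level, the main contributions are as follows.

1) Sequential experiments with resets yield an admissible, near-optimal gain from $m^3\operatorname{poly}(\kappa/\varepsilon,\log 2m)$ transitions, for every $n$ (Theorem 2).

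2) One batch of $m(n+m)^2\varepsilon^{-1}\operatorname{poly}(\kappa,\log((n+m)/\varepsilon))$ transitions also suffices (Theorem 3).

3) For $2\le m\le n$, both dimension dependences are sharp up to logarithms, even if only admissibility is requested (Theorems 4 and 5). The lower bounds use many Gaussian channels. They need $\kappa$ above a constant, or above a constant times $\log^2n$ for batches of multi-step open-loop experiments.

Thus, for fixed $m\ge2$ and $\kappa$ a large multiple of $\log^2 n$, sequential design needs polylogarithmically many transitions in $n$, whereas every open-loop batch needs order $n^2$. The algorithms use $\kappa$ to set their parameters, and the polynomial factors are not optimized.

**Notations.** The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The trace inner product is $\langle\cdot,\cdot\rangle$, the spectral radius is $\rho$, and $\operatorname{sym}M=(M+M^\top)/2$. The $e_a$ are coordinate vectors. Matrices of order $n+m$ have blocks indexed by $1$ (state) and $2$ (input), and $\bar L=[I\ \ L^\top]^\top$. The letter $c$ denotes positive absolute constants, and $C\ge1$ denotes numbers bounded by a fixed power of $\kappa$. Both may change between occurrences. Every $\operatorname{poly}$ has absolute coefficients and degree.

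## 2. Problem formulation and preliminaries

Consider
$$x_{k+1}=A_kx_k+B_ku_k+w_k. \tag{1}$$
The matrices $G_k=[A_k\ B_k]$ are i.i.d. The $w_k$ are i.i.d., centered and independent of the $G_k$, with covariance $\Sigma$. Neither sequence is observed. Define
$$\Phi(P)=\mathbb E\,G^\top PG,\qquad \Phi_L(P)=\bar L^\top\Phi(P)\bar L .$$
A gain $L$ is *admissible* if $u=Lx$ is mean square stabilizing, that is, $\rho(\Phi_L)<1$. In that case put $P_L=\sum_{t\ge0}\Phi_L^t(I+L^\top L)$. Other positive definite weights reduce to identity weights by a change of coordinates.

**Assumption 1.** There are known numbers $\kappa\ge2$ and $\omega>0$ such that:

- (i) $\mathbb E\exp(|Gz|^2/\kappa)\le2$ for all unit $z$, and $\mathbb E\exp(|w|^2/\omega^2)\le2$;
- (ii) some admissible gain, unknown to the learner, satisfies $P_L\preceq\kappa I$.

For Gaussian $G$, the first condition in (i) holds whenever $\kappa\ge 8\|\Phi(I)\|$.

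Fix a known $X_0\succeq0$ of trace one, and let $J(L)=\operatorname{Tr}(X_0P_L)$. This is the total cost from initial second moment $X_0$ when $w=0$. If $\Sigma$ is a multiple of $X_0$, the long-run average cost is the same multiple of $J(L)$. For $\varepsilon\in(0,1]$, a gain is *$\varepsilon$-optimal* if it is admissible and $J(L)\le(1+\varepsilon)\min J$.

**Definition 1.** A *sequential learner* repeatedly chooses a query $z=(x,u)$, using all earlier observations, and receives $Gz+w$ with fresh noises. A *one-batch learner* fixes initial states and open-loop input sequences, possibly at random, before seeing any data. It then receives the state trajectories and may process them in any way.

**Problem 1.** For each type of learner, find the number of transitions needed to return an admissible, or $\varepsilon$-optimal, gain with probability at least $1-\beta$ on every plant satisfying Assumption 1.

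We use the following standard Riccati facts. For $\alpha\in(0,1]$, value iteration from zero with discount $\alpha$ increases to a limit $P_\alpha\preceq\kappa I$. Put
$$H_\alpha=I+\alpha\Phi(P_\alpha),\qquad L_\alpha=-H_{\alpha,22}^{-1}H_{\alpha,21},\qquad h=1+\kappa^2 .$$
Completing the square gives
$$\bar L^\top H_\alpha\bar L=P_\alpha+(L-L_\alpha)^\top H_{\alpha,22}(L-L_\alpha). \tag{2}$$
In particular, $I+L_\alpha^\top L_\alpha\preceq P_\alpha$. Since $\Phi(I)\preceq\kappa I$, also $I\preceq H_\alpha\preceq hI$ and $\|H_{\alpha,21}\|\le\alpha\kappa^2$. Positivity of $\Phi_L$ gives
$$I\preceq Y\preceq bI,\quad \alpha\Phi_L(Y)\preceq Y-I\quad\Longrightarrow\quad\|(\alpha\Phi_L)^t(I)\|\le b(1-1/b)^t. \tag{3}$$
This applies to $L_\alpha$ with $b=\kappa$.

If $\rho(\alpha\Phi_L)<1$, let $R_{\alpha,L}=\sum_t(\alpha\Phi_L)^t$ and $P_{\alpha,L}=R_{\alpha,L}(I+L^\top L)$. By (2),
$$P_{\alpha,L}-P_\alpha=R_{\alpha,L}\big((L-L_\alpha)^\top H_{\alpha,22}(L-L_\alpha)\big). \tag{4}$$
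Hence $L^*=L_1$ is optimal, with $P^*=P_1$ and $J(L^*)\ge1$.

**Lemma 1.** In proving upper bounds, we may replace Assumption 1(i) by the condition that the answer $y$ to a query $z\neq0$ satisfies
$$\mathbb E\,y^\top Py=z^\top\Phi(P)z\ \text{ for all }P,\qquad \mathbb E\exp\big(|y|^2/(\kappa|z|^2)\big)\le2. \tag{5}$$

*Proof.* Let $s^2=4\kappa\omega^2/\varepsilon$. Query $sz/|z|$ and multiply the answer by $|z|/s$. The result $Gz+|z|w/s$ satisfies (5) with $4\kappa$ in place of $\kappa$, and with the operator
$$\tilde\Phi(P)=\Phi(P)+s^{-2}\operatorname{Tr}(P\Sigma)I .$$
This is the operator of $G+w\zeta^\top/s$, where $\zeta$ is an independent standard Gaussian vector.

Since $\operatorname{Tr}(P^*\Sigma)\le\kappa\omega^2$, the matrix $Y=(1+\varepsilon/3)P^*$ satisfies $I+L^{*\top}L^*+\tilde\Phi_{L^*}(Y)\preceq Y$. Thus $\tilde P^*\preceq Y$. Also $\tilde\Phi(P)\succeq\Phi(P)$ for $P\succeq0$. An $(\varepsilon/3)$-optimal gain for $\tilde\Phi$ is therefore $\varepsilon$-optimal for $\Phi$. ∎

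**Lemma 2** (Tropp, 2012, Theorem 1.3, applied to dilations). Let $\xi_i\in[-1,1]$ be independent and centered, and let $\Lambda_i$ be fixed $p\times q$ matrices. With probability at least $1-\beta$,
$$\Big\|\sum\xi_i\Lambda_i\Big\|^2\le8v\log\frac{p+q}\beta,\qquad v=\max\Big\{\Big\|\sum\Lambda_i\Lambda_i^\top\Big\|,\Big\|\sum\Lambda_i^\top\Lambda_i\Big\|\Big\}.$$

We also use scalar concentration inequalities and the following net bound (Vershynin, 2018). The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on that net.

## 3. Model-based design with inexact updates

This section shows that a gain only has to be accurate on the states generated by the inputs and by $X_0$.

### 3.1 An input-driven seminorm

Let $\Psi(Y)=\Phi(Y)_{22}+\operatorname{Tr}(X_0Y)I_m$. For a matrix $E$ with $n$ columns, define
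$$g_t^{\alpha,L}(E)=\big\|\Psi\big((\alpha\Phi_L)^t(E^\top E)\big)\big\|^{1/2},\qquad [E]_{\alpha,L}=\sum_{t\ge0}g_t^{\alpha,L}(E),$$
and write $[E]_\alpha=[E]_{\alpha,L_\alpha}$.

Equivalently, let $\xi_0=B_{-1}u+X_0^{1/2}\zeta$ with $\zeta$ independent standard Gaussian, and let $\xi_{t+1}=\sqrt\alpha\,G_t\bar L\xi_t$. Then
$$g_t^{\alpha,L}(E)=\sup_{|u|=1}\|E\xi_t\|_{L^2}.$$
So $[\cdot]_\alpha$ is a seminorm, and $[E]_\alpha\le C\|E\|$ by (3). Finally, put $\mu(\alpha,L)=\sum_t\|(\alpha\Phi_L)^t(I)\|^{1/2}$.

**Lemma 3.** (i) Whenever the right side is finite,
$$[E]_{\alpha,L'}\le[E]_{\alpha,L}\big(1+[L'-L]_{\alpha,L'}\big).$$

(ii) If $\delta=L-L_\alpha$ satisfies $[\delta]_\alpha\le1/2$, then
$$\tfrac23[E]_\alpha\le[E]_{\alpha,L}\le2[E]_\alpha,\qquad \mu(\alpha,L)\le C(1+\|\delta\|),\qquad\|\Psi(P_{\alpha,L}-P_\alpha)\|\le4h[\delta]_\alpha^2 .$$
If moreover $\alpha=1$, then $L$ is admissible and $J(L)-J(L^*)\le4h[\delta]_1^2$.

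*Proof.* Run $L$ and $L'$ from the same initial state with the same matrices, obtaining $\xi_t$ and $\xi'_t$. With $M_k=\sqrt\alpha\,G_k\bar L$,
$$\xi'_t=\xi_t+\sum_{s<t}M_{t-1}\cdots M_{s+1}\sqrt\alpha\,B_s(L'-L)\xi'_s .$$
Since $\xi'_s$ is independent of $G_s,G_{s+1},\dots$,
$$\|E\xi'_t\|_{L^2}\le\|E\xi_t\|_{L^2}+\sum_{s<t}g^{\alpha,L}_{t-1-s}(E)\,\|(L'-L)\xi'_s\|_{L^2}. \tag{6}$$
Taking suprema over $u$ and summing over $t$ proves (i).

For (ii), apply (6) to the pair $(L_\alpha,L)$ with $E=\delta$. Each partial sum $S$ of the series $[\delta]_{\alpha,L}$ satisfies $S\le(1+S)/2$. Thus $[\delta]_{\alpha,L}\le1$, and (i) in both directions gives the comparison of seminorms.

Next take suprema in (6) over deterministic unit initial states. The choice $E=\delta$ gives
$$\sum_t\sup\|\delta\xi'_t\|_{L^2}\le2\|\delta\|\mu(\alpha,L_\alpha).$$
The choice $E=I$ then gives $\mu(\alpha,L)\le\mu(\alpha,L_\alpha)(1+2\|\delta\|[I]_\alpha)$. In particular $\rho(\alpha\Phi_L)<1$. Finally, (4) gives
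$$\|\Psi(P_{\alpha,L}-P_\alpha)\|\le h\sum_tg_t^{\alpha,L}(\delta)^2\le4h[\delta]_\alpha^2. \qquad ∎$$

### 3.2 Continuation in the discount factor

Raising the discount gradually to avoid an initial stabilizer is due to Lamperski (2020) and Perdomo, Umenberger and Simchowitz (2021). Here the errors are controlled in the seminorm above. Define the natural gradient step
$$L^+=L-h^{-1}[0\ \ I]\big(I+\alpha\Phi(P_{\alpha,L})\big)\bar L .$$

**Algorithm 1 (inexact continuation).**

1. Set $L=0$ and $\alpha=\alpha_0$.
2. Find any $L'$ satisfying
$$\|L'\|\le h,\qquad\big\|\Psi R_{\alpha,L}\big((L'-L^+)^\top(L'-L^+)\big)\big\|\le\nu. \tag{7}$$
3. Set $L\leftarrow L'$ and $\alpha\leftarrow\min\{1,(1+\gamma)\alpha\}$. If $\alpha=1$, return $L$. Otherwise go to step 2.

**Theorem 1.** Under Assumption 1, there are parameters $\alpha_0,\gamma,\nu\ge(\varepsilon/\kappa)^c$, depending only on $\kappa$ and $\varepsilon$, for which Algorithm 1 returns an $\varepsilon$-optimal gain after $\operatorname{poly}(\kappa/\varepsilon)$ iterations. At every iteration, $\|L^+\|\le h$ and $R_{\alpha,L}(I)\preceq CI$.

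*Proof.* From Assumption 1(i) we use only $\Phi(I)\preceq\kappa I$, which also follows from (5). Let $\eta=\sqrt\varepsilon/C$ with $C$ large. By Lemma 3, it suffices to maintain
$$\|L\|\le h,\qquad[L-L_\alpha]_\alpha\le\eta. \tag{8}$$
Since $\|L_\alpha\|\le\alpha\kappa^2$, this holds initially for $\alpha_0=\eta/C$. Assume (8). Lemma 3 gives $R_{\alpha,L}(I)\preceq\mu(\alpha,L)^2I\preceq CI$, so (3) gives $\|(\alpha\Phi_L)^t(I)\|\le Ce^{-t/C}$.

*Step 1: The exact update.* Put $\Delta=P_{\alpha,L}-P_\alpha\succeq0$ and $F=\alpha[0\ \ I]\Phi(\Delta)\bar L$. Then
$$L^+=(I-H_{\alpha,22}/h)L-(H_{\alpha,21}+F)/h,$$
$$L^+-L_\alpha=(I-H_{\alpha,22}/h)(L-L_\alpha)-F/h .$$
By (4), $\alpha\Phi_L(\Delta)\preceq\Delta\preceq CI$. Cauchy–Schwarz for $\Phi(\Delta)\succeq0$ and Lemma 3 give
$$F^\top F\preceq\alpha^2\|\Phi(\Delta)_{22}\|\,\Phi_L(\Delta)\preceq4h\eta^2\Delta .$$
For small $\eta$ we get $\|F\|\le1$, whence $\|L^+\|\le(1-1/h)h+(\kappa^2+1)/h=h$. Also
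$$g_t^{\alpha,L}(F)^2\le4h\eta^2\min\{4h\eta^2,Ce^{-t/C}\}\le C\eta^3e^{-t/C}.$$
Thus $[F]_\alpha\le C\eta^{3/2}$, and for small $\eta$,
$$[L^+-L_\alpha]_\alpha\le(1-1/h)\eta+C\eta^{3/2}\le\eta-\eta/(2h).$$

*Step 2: The update error.* By (7), $g_t^{\alpha,L}(L'-L^+)\le\min\{\sqrt\nu,Ce^{-t/C}\}$. Hence $[L'-L^+]_\alpha\le C\nu^{1/4}$.

*Step 3: The change of discount.* Let $\alpha'$ be the new discount, with $\gamma\le1/C$. The matrix $Y=P_\alpha/(1-\gamma\kappa)$ satisfies $I+L_\alpha^\top L_\alpha+\alpha'\Phi_{L_\alpha}(Y)\preceq Y$. Therefore $P_\alpha\preceq P_{\alpha'}\preceq Y$, and $\|L_{\alpha'}-L_\alpha\|\le C\gamma$.

For $\|E\|\le C$, we have $g_t^{\alpha',L_\alpha}(E)\le(1+\gamma)^{t/2}g_t^{\alpha,L_\alpha}(E)$. By (3), $[E]_{\alpha',L_\alpha}\le[E]_\alpha+C\gamma$. Lemma 3(i) then gives $[E]_{\alpha'}\le[E]_\alpha+C\gamma$. Combining the three steps,
$$[L'-L_{\alpha'}]_{\alpha'}\le\eta-\eta/(2h)+C\nu^{1/4}+C\gamma .$$
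The choices $\nu=(\eta/C)^4$ and $\gamma=\eta/C$ restore (8). ∎

## 4. Model-free implementation by sequential experiments

### 4.1 Regression for the worst input direction

Condition (7) concerns the worst input direction. Uniform excitation controls the average direction, which can be better by a factor $m$. The following proposition avoids this loss.

**Proposition 1.** Let $T\in\mathbb R^{m\times n}$ with $\|T\|\le1$, and let $\mathcal G(P)=\sum_iZ_i^\top PZ_i$ with $Z_i\in\mathbb R^{n\times m}$. Both are unknown. Let $\tau\ge1$, and suppose that two oracles with fresh randomness are available.

- (S) Given a unit $u$, it returns $x$ with $|x|\le1$ and $\mathbb E\,x^\top Px=u^\top\mathcal G(P)u$ for all $P$.
- (M) Given unit $v$ and $x$, it returns $r$ with $|r|\le\tau$ and $\mathbb Er=v^\top Tx$.

For $\nu,\beta\in(0,1)$, one can use $m^3\operatorname{poly}(\tau,1/\nu,\log(2m/\beta))$ calls to find $\hat T$ such that, with probability at least $1-\beta$,
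$$\|\hat T\|\le1,\qquad\big\|\mathcal G\big((\hat T-T)^\top(\hat T-T)\big)\big\|\le\nu .$$

*Proof.* Note that $\mathcal G(I)\preceq I$, and that the oracles extend to nonunit vectors by scaling. Set
$$\theta=c(\nu/\log2m)^2,\quad j_0=\lceil\log_2(m/\theta)\rceil,\quad\lambda_j=2^{-j},\quad\theta'=(4j_0+8)\theta,$$
with $c$ small enough that $29(j_0+1)\theta'\le\nu$. Then $\lambda_{j_0}m\le\theta<\lambda_jm$ for $j<j_0$.

With large constants, set $\beta'=(\beta\theta/m)^c$ and $\ell=c\tau^2\theta^{-2}\log(1/\beta')$. Each estimate below fails with conditional probability at most $\beta'$. There are $\operatorname{poly}(m,1/\theta,\log(1/\beta'))$ estimates, so all hold with probability at least $1-\beta$. The procedure stops if it exceeds the stated call counts.

*Step 1: Spectral layers.* Let $\mathcal G^*$ be the adjoint and $X=\mathcal G^*(I_m)$. Call (S) at uniformly random coordinate vectors, and average $mxx^\top$ over $\lceil m^3\ell\rceil$ calls. The variance bound and the bounded differences inequality give an estimate with
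$$\hat X\succeq0,\qquad\operatorname{Tr}\hat X\le m,\qquad\|\hat X-X\|_F\le\theta/\sqrt m .$$
Let $\Pi_0,\dots,\Pi_{j_0}$ be its spectral projections for the intervals
$$(\lambda_1,\infty),\ (\lambda_2,\lambda_1],\ \dots,\ (\lambda_{j_0},\lambda_{j_0-1}],\ [0,\lambda_{j_0}].$$
For $j<j_0$, the rank $d_j$ of $\Pi_j$ is at most $2m/\lambda_j$.

Define $\mathcal G'(P)=\sum_j\mathcal G(\Pi_jP\Pi_j)$. Replacing $x$ by $\sum_j\pm\Pi_jx$, with independent signs, gives an oracle (S) for $\mathcal G'$. By Cauchy–Schwarz,
$$\mathcal G(P)\preceq(j_0+1)\mathcal G'(P)\qquad(P\succeq0). \tag{9}$$

Fix a known $T'$ with $\|T'\|\le1$, and put $E=T-T'$. The goal of Steps 2–4 is to estimate $\mathcal G'(E^\top E)=\sum_j\Gamma_j$, where $E_j=E\Pi_j$ and $\Gamma_j=\mathcal G(E_j^\top E_j)$. Since $E_j$ has norm at most $2$ and rank at most $m$,
$$0\preceq\Gamma_j\preceq4I,\qquad\operatorname{Tr}\Gamma_j=\langle X,E_j^\top E_j\rangle\le4(\lambda_jm+\theta). \tag{10}$$
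For $j=0$, the trace bound follows from the norm bound. In particular $\|\Gamma_{j_0}\|\le8\theta$.

Now fix $j<j_0$ and write $\lambda=\lambda_j$. For unit $u$, the matrix $S_u=\Pi_j\mathcal G^*(uu^\top)\Pi_j$ has trace at most one and satisfies $0\preceq S_u\preceq\Pi_jX\Pi_j$. If $j\ge1$, then
$$\|S_u\|_F^2\le\langle S_u,X\rangle\le\lambda+\|S_u\|_F\,\theta/\sqrt m.$$
Consequently
$$\|S_u\|_F^2\le3\lambda, \tag{11}$$
which also holds trivially for $j=0$.

*Step 2: A rough estimate of $E_j$.* Take an orthonormal basis $(f_b)$ of the range of $\Pi_j$. Estimate each $e_a^\top Ef_b$ by averaging $k=\lceil\lambda m\ell\rceil$ calls to (M) and subtracting the known part. This takes at most $4m^3\ell$ calls and produces a matrix $D=D\Pi_j$. Put $M=\mathcal G(\operatorname{sym}(D^\top E_j))$. We claim that
$$\|M-\Gamma_j\|\le\theta/4,\qquad\|\mathcal G(D^\top D)\|\le9/\lambda,\qquad\|D\|\le3/\lambda. \tag{12}$$

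Let $\Lambda$ be a linear map into $p\times q$ matrices, with $p,q\le\operatorname{poly}(m/\theta)$. Lemma 2 gives
$$\|\Lambda(D-E_j)\|\le c\tau\sqrt{v\log(1/\beta')/k},$$
where $v$ is computed from the matrices $\Lambda_{ab}=\Lambda(e_af_b^\top)$. If $\|\Lambda(N)\|\le s\|N\|_F$ for all $N$, then for unit $y$,
$$y^\top\sum_{a,b}\Lambda_{ab}\Lambda_{ab}^\top y=\sum_{i\le q}\sum_{a,b}(y^\top\Lambda_{ab}e_i)^2\le qs^2. \tag{13}$$
The three bounds in (12) follow, in order, from three choices of $\Lambda$.

- Take $\Lambda(N)=\mathcal G(\operatorname{sym}(N^\top E_j))$. Then $u^\top\Lambda(N)u=\langle N,E_jS_u\rangle$. By (11) and (13), $v\le12\lambda m$.
- Let $\Lambda(N)$ stack the matrices $N\Pi_jZ_i$, so that $\|\Lambda(N)\|^2=\|\mathcal G(\Pi_jN^\top N\Pi_j)\|$. Diagonalizing $\sum_i\operatorname{vec}(\Pi_jZ_i)\operatorname{vec}(\Pi_jZ_i)^\top$, we may assume there are at most $d_jm$ terms. Here $\sum\Lambda_{ab}^\top\Lambda_{ab}=m\mathcal G(\Pi_j)$, and (13) applies with $s=1$ and $q=m$. Thus $v\le m$.
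- Take $\Lambda(N)=N$, written in the basis $(f_b)$. Then $v\le\max\{m,d_j\}\le2m/\lambda$.

In the last two cases we also use $\|\Lambda(E_j)\|\le2$.

*Step 3: Products with $M$.* For $x$ drawn from (S) at $u$, we have $u^\top Mu=\mathbb E\,(Dx)^\top E\Pi_jx$. Calling (M) at $(Dx,\Pi_jx)$ and subtracting the known part therefore gives an unbiased estimate of $u^\top Mu$. For $|u|\le2$, (12) bounds its second moment by $c\tau^2/\lambda$ and its modulus by $c\tau/\lambda$.

Given a unit $w$, estimate each coordinate of $Mw$ by polarization at $w\pm e_a$, using $\lceil m\ell/\lambda\rceil$ repetitions. This takes at most $cm^2\ell/\lambda$ calls and returns $Mw+g$. For any unit $e$ fixed beforehand, Bernstein's inequality gives the first bound in
$$|e^\top g|\le\theta/(4\sqrt m),\qquad|g|\le\theta/4. \tag{14}$$
Applying it to the coordinate vectors gives the second.

*Step 4: Estimation of $\Gamma_j$.* Start with $\hat\Gamma_j=0$. A *run* starts from $w$ uniform on $\{\pm m^{-1/2}\}^m$ and performs at most $\lceil\log_2(4\sqrt m)\rceil$ steps. Each step computes $y=(M-\hat\Gamma_j)w+g$ by Step 3.

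- If $|y|\ge\theta$, add $\frac\theta2\operatorname{sym}(yw^\top/|y|)$ to $\hat\Gamma_j$ and end the run.
- If $0<|y|<\theta$, set $w\leftarrow y/|y|$. If $y=0$, end the run.

At an update, (12) and (14) give $y^\top(\Gamma_j-\hat\Gamma_j)w/|y|\ge\theta/2$. Hence $\|\Gamma_j-\hat\Gamma_j\|_F^2$ decreases by at least $\theta^2/4$. By (10), it starts at no more than $32\lambda m$. There are therefore at most $128\lambda m/\theta^2$ updates.

Suppose that $M-\hat\Gamma_j$ has a unit eigenvector $e$ whose eigenvalue has modulus above $3\theta$. By the Paley–Zygmund inequality, a run starts with $|e^\top w|\ge1/(2\sqrt m)$ with probability at least $3/16$. From then on, (14) gives $|e^\top y|\ge2\theta|e^\top w|$. Every step without an update at least doubles $|e^\top w|$, so this run must end in an update.

Stop after $\lceil c\log(1/\beta')\rceil$ consecutive runs without an update. Then $\|\hat\Gamma_j-\Gamma_j\|\le4\theta$. The factor $\lambda m$ in the update count cancels the factor $1/\lambda$ in Step 3. Summing over $j<j_0$, we obtain a symmetric $\hat\Gamma$ with
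$$\|\hat\Gamma-\mathcal G'(E^\top E)\|\le\theta' \tag{15}$$
from $m^3\operatorname{poly}(\ell)$ calls.

*Step 5: Regression for one input distribution.* Let $U\succeq0$ have trace one. Draw a unit $u$ with $\mathbb Euu^\top=U$, and then draw $x$ from the oracle for $\mathcal G'$. The convex function
$$f(T')=\mathbb E|(T'-T)x|^2=\big\langle U,\mathcal G'\big((T'-T)^\top(T'-T)\big)\big\rangle$$
vanishes at $T$.

For a uniform coordinate vector $v$ and the answer $r$ of (M) at $(v,x)$, the matrix $2m(v^\top T'x-r)vx^\top$ is an unbiased gradient. Its Frobenius norm is at most $4m\tau$. The set $\{\|T'\|\le1\}$ has Frobenius diameter at most $2\sqrt m$. After $N$ projected stochastic gradient steps, the standard bound for the averaged iterate (Nemirovski et al., 2009) is
$$f(T')\le c\,m^{3/2}\tau\sqrt{\log(1/\beta')/N}.$$
Thus $N=\lceil m^3\ell\rceil$ gives $f(T')\le\theta'$.

*Step 6: All input directions.* Let $i_0=\lceil\theta'^{-2}\log2m\rceil$. For $i=1,\dots,i_0$, let $U_i$ be the trace-one multiple of $\exp(\theta'\sum_{l<i}\hat\Gamma^{(l)})$. Obtain $T_i$ from Step 5 with $U=U_i$, and obtain $\hat\Gamma^{(i)}$ from (15) with $T'=T_i$. Then $\langle U_i,\hat\Gamma^{(i)}\rangle\le2\theta'$ and $\|\hat\Gamma^{(i)}\|\le5$.

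By the Golden–Thompson inequality, round $i$ multiplies the trace of the exponential by at most
$$1+\theta'\langle U_i,\hat\Gamma^{(i)}\rangle+25\theta'^2\le e^{27\theta'^2}.$$
Hence $i_0^{-1}\sum_i\hat\Gamma^{(i)}\preceq28\theta'I$. The average $\hat T$ of the $T_i$ satisfies
$$(\hat T-T)^\top(\hat T-T)\preceq i_0^{-1}\sum_i(T_i-T)^\top(T_i-T).$$
Now (9) and (15) bound the required norm by $29(j_0+1)\theta'\le\nu$. ∎

**Remark 1.** Step 4 uses the noisy power method of Hardt and Price (2014), applied to quadratic measurements by Huang et al. (2021). Step 6 is the matrix multiplicative weights method (Arora & Kale, 2007). The layering is what produces $m^3$: the noisier the measurements in a layer, the fewer input directions can have a large error there.

### 4.2 Construction of the oracles

Rollout costs can have infinite variance even for admissible gains. We therefore use particle splitting (Kahn & Harris, 1951).

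Fix $(\alpha,L)$. A vector $y$ generates $\lfloor|y|^2\rfloor$ or $\lceil|y|^2\rceil$ particles at $y/|y|$, with mean number $|y|^2$. A particle at $x$ queries $\bar Lx$ and receives $y'$. The vector $\sqrt\alpha\,y'$ then generates its children in the same way. Let $Y(y)=\sum xx^\top$, summed over all generations. Then $\operatorname{Tr}Y(y)$ is the number of transitions used.

**Lemma 4.** Assume (5), $\|L\|\le h$ and $R_{\alpha,L}(I)\preceq CI$. For fixed $y$,
$$\mathbb E\operatorname{Tr}(PY(y))=y^\top R_{\alpha,L}(P)y .$$
If $y$ is a unit vector, or the answer to a query of norm at most $h+2$, then $\mathbb E\exp(\operatorname{Tr}Y(y)/C)\le2$.

*Proof.* By induction, generation $t$ contributes $y^\top(\alpha\Phi_L)^t(P)y$ to the mean.

For unit $x$, let $\phi(x)=x^\top R_{\alpha,L}(I)x$, and let $N_t(x)$ count the first $t$ generations started by one particle at $x$. Let $W$ be the sum of $\phi$ over that particle's children. Then $\mathbb EW=\phi(x)-1$ and $0\le W\le C(1+|y'|^2)$, so $W$ is sub-exponential by (5).

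We claim that $\mathbb Ee^{sN_t(x)}\le e^{2s\phi(x)}$ for $0\le s\le1/C$. This is clear for $t=0$, and the induction step is
$$\mathbb Ee^{sN_{t+1}(x)}\le e^s\,\mathbb Ee^{2sW}\le e^{s+2s(\phi(x)-1)+Cs^2}\le e^{2s\phi(x)}.$$
Let $t\to\infty$. There are at most $1+|y|^2$ initial particles, so one more use of (5) finishes the proof. ∎

**Theorem 2.** Under Assumption 1, for all $n,m\ge1$, a sequential learner returns an $\varepsilon$-optimal gain with probability at least $1-\beta$ from at most
$$m^3\operatorname{poly}\big(\kappa/\varepsilon,\log(2m/\beta)\big)$$
transitions.

*Proof.* Apply Lemma 1 and run Algorithm 1. It remains to implement (7). As long as earlier iterations have succeeded, Theorem 1 supplies the hypotheses of Lemma 4.

Fix a small $p$ and let $\tau_0=C\log(2/p)$. The learner aborts if a population exceeds $\tau_0$ particles. For the analysis, let $\mathcal B$ be the union of $\{\operatorname{Tr}Y>\tau_0\}$ and an independent event of probability $p$. Then $p\le\mathbb P(\mathcal B)\le2p$. On $\mathcal B$, replace $Y$ by $\mathbb E[Y\mid\mathcal B]$. This preserves the mean and positivity. By Jensen's inequality and Lemma 4, the modified matrix always has trace at most $\tau_0$. We first analyze the run with these modified matrices.

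For (S), add two matrices $Y$. One is generated by the answer to $(0,u)$, and the other by a random unit vector with second moment $X_0$. Return each unit eigenvector of the sum with probability equal to its eigenvalue divided by $2\tau_0$, and return zero otherwise. This realizes $\mathcal G=\Psi R_{\alpha,L}/(2\tau_0)$, which has the form required in Proposition 1.

For (M), let $y$ be the answer to $z$, and put
$$q(z)=|z|^2+\alpha\operatorname{Tr}\big((I+L^\top L)Y(y)\big).$$
Its mean is $z^\top(I+\alpha\Phi(P_{\alpha,L}))z$. Hence
$$r=\frac1h\Big(v^\top Lx-\frac{q(x,Lx+v)-q(x,Lx-v)}{4h}\Big)$$
has mean $v^\top Tx$ for $T=L^+/h$, and $|r|\le C\tau_0$.

Proposition 1, with accuracy $\nu/(2\tau_0h^2)$, gives a gain $L'=h\hat T$ satisfying (7). Divide a failure probability of $\beta/2$ among the iterations. The total number of populations is
$$N_0\le m^3\operatorname{poly}\big(\kappa/\varepsilon,\log(2m/\beta),\log(2/p)\big).$$
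For $p=(\beta\varepsilon/(\kappa m))^c$ with $c$ large, the actual and modified runs coincide except with probability $2pN_0\le\beta/2$. Each population costs at most $\tau_0+1$ transitions. ∎

## 5. Model-free design from one batch

Let $d=n+m$ and let $z$ be uniform on the unit sphere of $\mathbb R^d$. Put $W(z)=\frac d2\big((d+2)zz^\top-I\big)$. The fourth moments of $z$ give, for symmetric $H$ and unit $v$,
$$\mathbb E[(z^\top Hz)W(z)]=H,\qquad\mathbb E(v^\top W(z)v)^2\le d^2,\qquad\|W(z)\|\le d^2. \tag{16}$$

**Algorithm 2 (one-batch design).**

1. Query $(t_0+1)N_0$ independent uniform vectors $z_i$ as in Lemma 1, obtaining answers $y_i$. Split the data into $t_0+1$ groups of size $N_0$. Set $\hat P^{(0)}=0$.
2. For $t=0,\dots,t_0$, use group $t$ to form
$$\hat H^{(t)}=I+N_0^{-1}\sum_i\operatorname{clip}_{[-\tau,\tau]}\big(y_i^\top\hat P^{(t)}y_i\big)W(z_i).$$
If $\hat H^{(t)}_{22}\succeq I/2$, set $\hat L^{(t)}=-(\hat H^{(t)}_{22})^{-1}\hat H^{(t)}_{21}$ and $\hat P^{(t+1)}=\hat H^{(t)}_{11}+\hat H^{(t)}_{12}\hat L^{(t)}$. Otherwise set both to zero.
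3. Return $\hat L^{(t_0)}$.

**Theorem 3.** Under Assumption 1, Algorithm 2 with suitable parameters returns an $\varepsilon$-optimal gain with probability at least $1-\beta$ from
$$m(n+m)^2\varepsilon^{-1}\operatorname{poly}\big(\kappa,\log((n+m)/(\varepsilon\beta))\big)$$
one-step experiments.

*Proof.* Take $\eta=\sqrt\varepsilon/C\le1/(16h^2)$, $\tau=C\log(d/\eta)$ and $N_0=\lceil cd^2\tau^2b/\eta^2\rceil$, with $b\ge1$ chosen below. By construction, all $\|\hat P^{(t)}\|$ and $\|\hat L^{(t)}\|$ are at most $D=3(1+\tau d^2)^2$.

Let $P^{(t)}$ be the exact value iterates from zero, with $H^{(t)}=I+\Phi(P^{(t)})$ and greedy gains $L^{(t)}$. Put $\Delta_t=\hat P^{(t)}-P^{(t)}$. We show that, for each fixed $x$,
$$\mathbb P\big(|x^\top\Delta_tx|>\eta\,x^\top P^{(t)}x\big)\le p_t, \tag{17}$$
where $p_0=0$ and $p_{t+1}=\Lambda(p_t+e^{-b})$, with $\log\Lambda\le C(m+\log(d/\eta))$. Assume (17) at time $t$.

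*Step 1: One state–input direction.* Fix a unit $v\in\mathbb R^d$ and condition on $\hat P^{(t)}$. Let $\pi$ be the probability that a fresh answer $y$ satisfies $|y^\top\Delta_ty|>\eta\,y^\top P^{(t)}y$. Then $\mathbb E\pi\le p_t$. Clipping requires either this event or $2\kappa|y|^2>\tau$. By (5) and Cauchy–Schwarz, the clipping bias in $v^\top\hat H^{(t)}v$ is at most
$$2\kappa d^2D\big(\pi+2e^{-\tau/(2\kappa^2)}\big)^{1/2}.$$
This is at most $\eta/4$ if $\pi\le\pi_0=(\eta/(\kappa d))^c$. Markov's inequality, Bernstein's inequality and (16) now give
$$\big|v^\top\big(\hat H^{(t)}-I-\Phi(\hat P^{(t)})\big)v\big|\le\eta/2$$
except with probability $p_t/\pi_0+e^{-b}$.

Apply (17) also to the $n$ eigenvectors of the fixed matrix $\mathbb E\,Gvv^\top G^\top$. Except with probability $(n+1/\pi_0)p_t+e^{-b}$,
$$|v^\top(\hat H^{(t)}-H^{(t)})v|\le\eta\,v^\top\big(\Phi(P^{(t)})+I/2\big)v\le h\eta. \tag{18}$$

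*Step 2: The induction.* Fix $x\neq0$ and let $z=(x,L^{(t)}x)$. Apply (18) to $z/|z|$ and to a $1/4$-net of the unit sphere in $\operatorname{span}\{x\}\times\mathbb R^m$. On this subspace, the form $\hat H^{(t)}-H^{(t)}$ has norm at most $2h\eta$. Thus $\hat H^{(t)}_{22}\succeq I/2$, and $e=[0\ \ I]\hat H^{(t)}z$ satisfies $|e|\le2h\eta|z|$. Completing the square,
$$x^\top\Delta_{t+1}x=z^\top(\hat H^{(t)}-H^{(t)})z-e^\top(\hat H^{(t)}_{22})^{-1}e .$$
Its modulus is at most
$$\eta\,z^\top\Phi(P^{(t)})z+(\eta/2+8h^2\eta^2)|z|^2\le\eta\,x^\top P^{(t+1)}x .$$
This proves (17), with $\Lambda=(9^{m+1}+1)(n+1/\pi_0)$. On the same event,
$$|(\hat L^{(t)}-L^{(t)})x|\le2|e|\le C\eta|x|. \tag{19}$$

*Step 3: Admissibility and cost.* If $P^{(t)}\succeq aP^*$ with $a\in[0,1]$, then $P^{(t+1)}\succeq(1-a)I+aP^*$. Hence $P^{(t)}\succeq(1-(1-1/\kappa)^t)P^*$, and $\|L^{(t_0)}-L^*\|\le\eta$ for $t_0=\lceil C\log(1/\eta)\rceil$. Let $\delta=\hat L^{(t_0)}-L^*$. By (19), each fixed $x$ satisfies $|\delta x|\le C\eta|x|$ except with probability $p_{t_0+1}$.

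Let $t_1=\lceil C\log(D/\eta)\rceil$, and let $\xi_t$ be the trajectory of Section 3.1 for $(1,L^*)$. Apply the last bound to the eigenvectors of $\mathbb E\xi_t\xi_t^\top$, for all $t<t_1$ and all $u$ in a $1/4$-net. This gives $g_t^{1,L^*}(\delta)\le C\eta\,g_t^{1,L^*}(I)$ for $t<t_1$. The remaining terms sum to at most $\eta$, by (3) and $\|\delta\|\le D+\sqrt\kappa$.

Therefore $[\delta]_1\le C\eta$, and Lemma 3 gives $\varepsilon$-optimality. The failure probability is at most $t_1n9^m(2\Lambda)^{t_0+1}e^{-b}$. It is below $\beta$ for some $b\le m\operatorname{poly}(\kappa,\log(d/(\varepsilon\beta)))$. ∎

**Remark 2.** The proof never requires the Q-function matrix to be accurate in spectral norm. Its nets have dimension at most $m+1$, which gives the factor $m$ in place of $n+m$.

## 6. Lower bounds

The plants in this section have Gaussian $G_k$ and $w_k=0$. The learner may use unlimited amplitudes and computation.

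Let $\Theta$ be uniform on $\{\pm\sigma/\sqrt r\}^{r\times r}$, and call it *good* if $\|\Theta\|\le1/2$. A random $r\times r$ sign matrix has expected norm at most $c\sqrt r$ (Vershynin, 2018). We can therefore fix an absolute $\sigma\le1/4$ for which $\Theta$ is good with probability at least $0.99$. Set
$$a^2=(1-0.99\sigma^2)^{-1},\qquad V_\Theta(p,q)=|p|^2+|q|^2-2p^\top\Theta q .$$
For good $\Theta$, the form $V_\Theta$ lies between $\frac12$ and $\frac32$ times $|p|^2+|q|^2$. For $g\sim\mathcal N(0,I_r/r)$ and any $r\times r$ matrix $F$,
$$\mathbb EV_\Theta(Fg,g)=1-\sigma^2+\|F-\Theta\|_F^2/r. \tag{20}$$

A centered Gaussian coordinate whose variance is a positive semidefinite form in $(x,u)$ is produced by a Gaussian row of $G$. The plants below are specified in this way, with independent noises in distinct equations.

**Lemma 5.** Suppose that $\Theta$ affects each transition only through one conditionally independent coordinate with law $\mathcal N(0,V_\Theta(p,q)+\varphi)$. Here $p$, $q$ and $\varphi\ge0$ are functions of the current state and input that do not depend on $\Theta$. Put
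$$\iota=\frac{|p|^2|q|^2}{\big((|p|^2+|q|^2)/2+\varphi\big)^2}\le1,$$
with $0/0=0$. Suppose that an estimator achieves $\|\hat\Theta-\Theta\|_F^2<\sigma^2r/100$ with probability at least $2/3$ for every good $\Theta$. Then, summing over all transitions,
$$\mathcal I:=\max_{\Theta\text{ good}}\mathbb E_\Theta\sum\iota\ \ge\ r^3/7 .$$

*Proof.* We use Assouad's method (Tsybakov, 2009). Let $\Theta^{ij}$ be $\Theta$ with entry $(i,j)$ flipped, and suppose both are good. The variances differ by $4\sigma|p_iq_j|/\sqrt r$, and their ratio $\varrho$ lies in $[1/3,3]$. The one-step Kullback–Leibler divergence is $(\varrho-1-\log\varrho)/2\le(\varrho-1)^2$. Summed over such pairs $(i,j)$, it is at most $\iota/r$. By the chain rule, the corresponding divergences of the full data sum to at most $\mathcal I/r$.

Choose $\Theta$ and $(i,j)$ uniformly. Both matrices are good with probability at least $0.98$. By Pinsker's and Jensen's inequalities,
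$$\mathbb P(\Theta\text{ is good and }\hat\Theta_{ij}\Theta_{ij}\le0)\ge\tfrac12\Big(0.98-\sqrt{\mathcal I/(2r^3)}\Big).$$
Each wrong sign contributes at least $\sigma^2/r$ to the squared error. The left side is therefore at most $1/3+1/100<0.35$. Hence $\mathcal I\ge2(0.28)^2r^3\ge r^3/7$. ∎

**Theorem 4.** There is an absolute $\kappa_0$ with the following property. Let $n\ge2$ and $\kappa\ge\kappa_0$. A sequential learner that returns an admissible gain with probability at least $2/3$ on every plant satisfying Assumption 1 needs at least $\min\{m,n-1\}^3/7$ transitions.

*Proof.* Let $r=\min\{m,n-1\}$, and let $u$ denote the first $r$ inputs. The other inputs have no effect. Use state blocks $s\in\mathbb R$ and $q\in\mathbb R^r$, with
$$s^+\sim\mathcal N(0,V_\Theta(u,q)),\qquad q^+=a\,s\,g,$$
and send all other coordinates to zero.

Under $u=\Theta q$, (20) gives $\mathbb Es_{t+2}^2=a^2(1-\sigma^2)\mathbb Es_t^2$. The factor is an absolute constant below one. Since also $\|\Phi(I)\|\le c$, Assumption 1 holds with an absolute $\kappa_0$ for every good $\Theta$.

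For an arbitrary gain, let $F$ be its block from $q$ to $u$. The vector $g_t$ is centered and independent of $s_t$ and of the coordinates of $x_{t+1}$ outside $q$. The cross terms therefore vanish, and
$$\mathbb Es_{t+2}^2\ge a^2\big(1-\sigma^2+\|F-\Theta\|_F^2/r\big)\mathbb Es_t^2. \tag{21}$$
Admissibility forces $\|F-\Theta\|_F^2<\sigma^2r/100$. Lemma 5 and $\iota\le1$ finish the proof. ∎

**Theorem 5.** There are absolute constants $c,\kappa_0,n_0$ with the following property. Let $m\ge2$ and $n\ge n_0$. Suppose that a one-batch learner with $N$ transitions returns an admissible gain with probability at least $2/3$ on every plant satisfying Assumption 1.

- (i) If all experiments have length one and $\kappa\ge\kappa_0$, then $N\ge c\,n^2\min\{m,n\}$.
- (ii) If $\kappa\ge\kappa_0\log^2n$, then $N\ge c\,n^2\min\{m,n/\log n\}$, whatever the lengths of the experiments.

*Proof.* We hide the previous plant behind a delay and a random rotation. An unstable mode, easily removed by feedback, then masks every open-loop probe.

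*Step 1: The plant.* Let $K=1$ in case (i) and $K=\lceil2\log_2n\rceil$ in case (ii). Put $r=\min\{m-1,\lfloor n/(10K)\rfloor\}$. Only the inputs $u\in\mathbb R^r$ and $v\in\mathbb R$ have an effect. The state consists of scalars $s,\chi$, blocks $p_1,\dots,p_K,q_0,\dots,q_K\in\mathbb R^r$, and a remainder $f$ of dimension $n'\ge n/2$. With $\zeta\sim\mathcal N(0,I_r)$, let
$$
\begin{aligned}
&q_0^+=a\,s\,g,\qquad q_i^+=q_{i-1}\ (i\ge1),\qquad p_1^+=u,\qquad p_i^+=p_{i-1}\ (i\ge2),\\
&\chi^+=2\chi+v+\zeta^\top u,\qquad f^+=2^{-1/K}f,\\
&s^+\sim\mathcal N\big(0,\ V_\Theta(p_K,q_K)+|f|^2+\chi^2/200\big).
\end{aligned}
$$
For good $\Theta$ we have $\|\Phi(I)\|\le c$.

Apply $u=\Theta q_0$ and $v=-2\chi$ from a unit initial state. Then $\mathbb E\chi_{t+2}^2=a^2\sigma^2\mathbb Es_t^2$. By (20), every partial sum $S$ of $\sum_t\mathbb Es_t^2$ satisfies
$$S\le cK+a^2(1-\sigma^2+\sigma^2/200)S .$$
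The coefficient of $S$ on the right is an absolute constant below one, so $S\le cK$. Including the delay lines, the total cost is at most $cK^2$. Thus Assumption 1 holds for $\kappa\ge cK^2$.

For an arbitrary gain, (21) holds with $t+K+2$ in place of $t+2$, where $F$ is now the block from $q_0$ to $u$. Admissibility again forces $\|F-\Theta\|_F^2<\sigma^2r/100$.

*Step 2: The information per transition.* Present the plant in state coordinates rotated by a uniformly random orthogonal matrix, independent of $\Theta$ and of the design. Rotation preserves Assumption 1. Reveal the rotation after the experiments, so that Lemma 5 applies to the data together with the rotation. Condition on the design, and consider time $t$ of one experiment.

If $t<K$, then $p_K$ and $q_K$ are two blocks of the initial state, and $|f_t|\ge|f_0|/2$. A zero initial state gives $\iota=0$. A nonzero one has uniformly distributed direction. The ratio $|p_K|^2|q_K|^2/|f_0|^4$ is scale invariant, so its mean can be computed with a Gaussian vector. This gives
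$$\mathbb E\iota\le\frac{16r^2}{(n'-2)(n'-4)}\le\frac{cr^2}{n^2}.$$

If $t\ge K$, which occurs only in case (ii), then $p_K=u_{t-K}$ is fixed. We may assume it is nonzero, since otherwise $\iota=0$. The arithmetic–geometric mean inequality gives
$$\iota\le\min\{1,\ 100|u_{t-K}|^2/\chi_t^2\}.$$
Given the rotation, $\chi_t$ is Gaussian with standard deviation at least $2^{K-1}|u_{t-K}|$. As a function of $\chi_t$, the right side has Lebesgue integral $40|u_{t-K}|$. Bounding the Gaussian density by its maximum gives $\mathbb E\iota\le32\cdot2^{-K}\le32/n^2$.

Thus $\mathcal I\le cNr^2/n^2$ in both cases, and Lemma 5 gives $N\ge c\,rn^2$. ∎

**Remark 3.** Theorem 4 remains valid with additive noise, since a sequential learner can simulate that noise. Its plants belong to the multichannel model in Remark 5 of Guo et al. (2025). By Lemma 3, a sufficiently small constant gain error implies admissibility on these plants. Taking $n=m+1$ shows that a count of $\tilde O((n+m)^2/\varepsilon^2)$ cannot hold for that model with constants depending only on $\kappa$. The lower bounds make no claim about a single multiplicative channel.

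## 7. Conclusions

For well-conditioned systems with sub-Gaussian noises, arbitrarily many unmeasured multiplicative channels and $2\le m\le n$, the dimension dependence of learning a stabilizing gain has been determined up to logarithms, in the ranges of $\kappa$ given in Theorems 4 and 5. It is $m^3$ for sequential experiments with resets, and $mn^2$ for one open-loop batch. Collecting all data in advance therefore costs a factor of about $(n/m)^2$, whatever optimization problem is solved afterwards. The sharp dependence on $\kappa$ and $\varepsilon$, and the complexity without resets, are not settled here.
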